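\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ared}{\mathcal A_{\rm red}}
\newcommand{\Kdr}{K_{\rm dr}}
\newcommand{\A}{\mathsf A}\newcommand{\B}{\mathsf B}\newcommand{\C}{\mathsf C}
\newcommand{\D}{\mathsf D}\newcommand{\E}{\mathsf E}\newcommand{\F}{\mathsf F}
\newcommand{\G}{\mathsf G}\newcommand{\R}{\mathsf R}\newcommand{\X}{\mathsf X}
\newcommand{\Hm}{\mathsf H}\newcommand{\Lop}{\mathsf L}
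\newcommand{\Km}{\mathsf K_m}\newcommand{\Dm}{\mathsf D_m}
\newcommand{\Kgg}{\mathsf K_{\gamma\gamma}}\newcommand{\Jg}{\mathsf J_\gamma}
\newcommand{\Tp}{\mathsf T_p}\newcommand{\Ss}{\mathsf S_p^\sigma}
\newcommand{\Mz}{\mathsf M_0}
\newcommand{\mm}{\mathbf m}\newcommand{\pp}{\mathbf p}\newcommand{\xx}{\mathbf x}

\title{An elementary analysis of block preconditioners for a stabilized
control-volume discretization of Biot's equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem behind the
parameter-robust Biot preconditioners of Wei and Zhao: the condensed
displacement--rotation block of their control-volume scheme is spectrally
equivalent to its block diagonal, uniformly in the mesh size and the Lam\'e
parameters. As in their analysis, the solid is homogeneous and isotropic, the
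boundary conditions are of Dirichlet type, and the stabilization parameter is
fixed. The meshes are shape regular; they are Cartesian in three dimensions
and have subcells sufficiently close to parallelograms in two. The original
proof derives an elasticity inf--sup estimate from a stabilized Stokes
estimate, separately in each dimension. We obtain it in both dimensions at
once from two explicit, locally defined test stresses. No right inverse of the
divergence, quasi-interpolation operator, or Korn inequality is invoked, and
the constants do not depend on the domain. The spectral and field-of-values
bounds for the preconditioners then follow by linear algebra.
\end{abstract}

\section{Introduction}\label{sec:intro}

Biot's equations describe the slow flow of a fluid through a deformable porous
solid \cite{Biot}. Their coefficients range over many orders of magnitude, so
one looks for preconditioners whose quality depends neither on the mesh nor on
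these coefficients \cite{MW}.

Multipoint stress methods impose the symmetry of the stress weakly and
eliminate the stress by small solves at the mesh vertices; see \cite{AKNY} for
elasticity and \cite{AKY} for poroelasticity. Fu and Zhao \cite{FZ} introduced
a control-volume method of this kind in which all unknowns are piecewise
constant. Wei and Zhao \cite{WZ} carried it over to Biot's equations, with a
penalty on the jumps of the rotation, and constructed block preconditioners
for the condensed system. Their robustness results rest on the equivalence
\begin{equation}\label{eq:goal}
c_m\Dm\preceq\Km\preceq2\Dm
\end{equation}
between the displacement--rotation block $\Km$ and its block diagonal $\Dm$
\cite[Theorem~3.3]{WZ}. The meshes are Cartesian in 3D, and in 2D their
subcells are $\mathcal O(h^2)$ perturbations of parallelograms.

Almost all the work in \eqref{eq:goal} lies in an elasticity inf--sup
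estimate, proved for $h\le h_0$ in \cite[Lemma~2.2]{WZ}. That proof follows
the usual reduction of weak symmetry to a Stokes problem; cf.~\cite{BBF}. It
splits off the mean rotation, solves a divergence equation in $H_0^1$, and
applies a boundary-preserving quasi-interpolant to get a stabilized
$Q_1$--$P_0$ estimate. It then moves a curl into the stress space and checks
that the cell averages of the asymmetry are preserved, exactly or nearly. The
two dimensions are treated separately.

The earlier argument closest to ours is that of Lederer and Stenberg
\cite[Lemma~6, case $k=1$]{LS} for the simplicial Arnold--Falk--Winther
element. They merge displacement and rotation into a piecewise rigid motion,
control its jumps with a test stress, and conclude by Brenner's discrete Korn
inequality \cite{Brenner}. We borrow the first two of these steps. In the
present scheme, however, a test stress sees each jump only at the center of a
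facet, and the penalty omits the boundary facets. We conclude instead with a
second test stress, based on the following observation. For any vector field
$y$, the field
\begin{equation}\label{eq:idea}
(\Div y)I-(\nabla y)^\top
\end{equation}
is divergence free, and it equals $\nabla y$ if $y$ is a rigid motion. If $y$
is a continuous approximation of the piecewise rigid motion, then
\eqref{eq:idea} is an equilibrated stress close to the rotation itself. The
ingredients are classical. The vanishing divergence of \eqref{eq:idea} is the
identity behind Korn's first inequality \cite{Friedrichs}, the algebraic map
in it is, up to sign, the operator $\Xi$ of \cite{AFW}, and continuous
approximation through vertex values is the device of \cite{Brenner}. What we
add is their use as an explicit test stress.

Throughout, the solid is homogeneous and isotropic, the boundary conditions
are of Dirichlet type, and the meshes are shape regular and, in 3D, Cartesian.
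In 2D the relative distance $\epsilon_h$ of the subcells from parallelograms
must not exceed a fixed $\epsilon_0>0$. This covers the hypotheses of
\cite[Lemma~2.2]{WZ}, which are $\epsilon_h=\mathcal O(h)$ and $h\le h_0$. In
this setting the paper contains the following.
\begin{enumerate}[label=(\roman*)]
\item We prove the elasticity inf--sup estimate by one argument for $d=2,3$,
using only scaling and the divergence theorem. Its constant depends on shape
regularity alone, and $\epsilon_h$ need not tend to zero.
\item We deduce well-posedness, the equivalence \eqref{eq:goal}, and the
preconditioner bounds of \cite{WZ}. These deductions follow \cite{WZ} or are
standard; they are written out so that no result of \cite{WZ} is assumed.
\end{enumerate}

Section~\ref{sec:cv} recalls the scheme and gives the new argument
(Lemma~\ref{lem:infsup}). Section~\ref{sec:prec} proves the main theorem
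(Theorem~\ref{thm:main}) and its consequences for the preconditioners.
Section~\ref{sec:concl} concludes.

\section{The control-volume scheme and its stability}\label{sec:cv}

\subsection{The Biot model}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polygonal or
polyhedral domain. For functions, $(\cdot,\cdot)$ and $\|\cdot\|$ are the
inner product and norm of $L^2(\Omega)$; for coefficient vectors,
$(\cdot,\cdot)$ and $|\cdot|$ are Euclidean. We set
$(\nabla y)_{ij}=\partial_jy_i$ and take the divergence of a matrix field by
rows. The stress $\sigma$, displacement $u$, Darcy velocity $z$, and pressure
$p$ satisfy
\begin{gather*}
\Ac(\sigma+\alpha_BpI)=\tfrac12(\nabla u+\nabla u^\top),\qquad
-\Div\sigma=f,\\
K^{-1}z+\nabla p=0,\qquad
\partial_t(c_0p+\alpha_B\Div u)+\Div z=q,
\end{gather*}
with $u=0$ and $p=0$ on $\partial\Omega$. Here $c_0\ge0$, $0<\alpha_B\le1$,
and $K$ is symmetric, bounded, and uniformly positive definite. For constants
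$\mu>0$ and $\lambda\ge0$, the compliance is
\[
\Ac\tau=\frac{\tau^D}{2\mu}+\frac{\tr\tau}{d^2\Kdr}\,I,\qquad
\tau^D:=\tau-\frac{\tr\tau}{d}I,\qquad \Kdr:=\lambda+\frac{2\mu}d .
\]
Since $\Kdr\ge2\mu/d$, the norm $\|\tau\|_\Ac:=(\Ac\tau,\tau)^{1/2}$ satisfies
\begin{equation}\label{eq:compliance}
\|\tau^D\|^2\le2\mu\|\tau\|_\Ac^2\le\|\tau\|^2 .
\end{equation}

\subsection{Meshes and discrete spaces}

The domain is partitioned, facet to facet, into macrocells $M$ of diameter
$h_M\le h$. In 2D, $M$ is a convex quadrilateral, cut into four subcells by
joining an interior point $x_M$ to the edge midpoints. In 3D, $M$ is a
Cartesian cuboid with center $x_M$, cut into eight subcells by its midplanes.
The word \emph{vertex} refers to vertices of macrocells.

The cuts divide the macrofacets into \emph{subfacets}, which form a set $\Fc$.
A subcell $E\subset M$ contains one vertex $a$ and has $d$ subfacets on
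$\partial M$; these form $\Fc(E)$. For $F\in\Fc$, let $h_F$ be its diameter
and let $x_F$ be the center of the \emph{macrofacet} containing it, so that
$x_F$ is a corner of $F$. Each $F$ has a unit normal $n_F$ pointing from a
macrocell $M^+$ to its neighbor $M^-$, and $\jump\phi=\phi^+-\phi^-$. On
$\partial\Omega$ the normal is outward and $\phi^-=0$. The outward normal of
$M$ is $n_M$.

Macrocells and subcells are shape regular, and the constants in $\lesssim$ and
$\simeq$ depend on shape regularity only. We use it in the following standard
forms.
\begin{enumerate}[label=(S\arabic*)]
\item For $E\subset M$ and $F\in\Fc(E)$, we have $|E|\simeq h_M^d$,
$|F|\simeq h_M^{d-1}$, and $h_F\simeq h_M$. Also
$|\xi|\lesssim\max_{F\in\Fc(E)}|\xi\cdot n_F|$ for $\xi\in\mathbb R^d$.
\item Functions in the isoparametric multilinear space $Q_1(M)$, which
contains the affine functions, satisfy
$\|\nabla\phi\|_{L^\infty(M)}\lesssim h_M^{-1}\max_a|\phi(a)|$, where $a$ runs
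over the vertices of $M$.
\item The macrocells at a vertex $a$ are bounded in number and comparable in
size. Any two are joined by a chain of macrocells in which consecutive members
share a facet containing $a$.
\end{enumerate}
(If $\Omega$ is not Lipschitz, the macrocells at a boundary point may fall
into several such connected groups. That point then counts as one vertex for
each group.)

The distortion of the mesh is $\epsilon_h:=0$ in 3D and
\[
\epsilon_h:=\max_E\,h_M^{-1}|a+x_M-x_{F_1}-x_{F_2}|\quad\text{in 2D},
\]
where $a,x_{F_1},x_M,x_{F_2}$ are the corners of the subcell $E\subset M$. It
vanishes if all subcells are parallelograms. The mesh assumption of \cite{WZ}
gives $\epsilon_h\le C_{\rm par}h$ for a fixed $C_{\rm par}$.

Let $V_h$ consist of the vector fields that are constant on each subcell and
have continuous normal components across the interior subfacets in $\Fc$. The
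values $\xi\cdot n_F$, $F\in\Fc$, can be prescribed freely and determine
$\xi\in V_h$. Let $P_h$ consist of the functions that are constant on each
macrocell. The Darcy velocity lies in $V_h$ and the pressure in $P_h$. The
stress, displacement, and rotation lie in
\[
\Sigma_h:=V_h^d\ \text{(by rows)},\qquad U_h:=P_h^d,\qquad
\Gamma_h:=P_h^{d(d-1)/2}.
\]
A rotation $\eta$ defines a skew matrix $W(\eta)$ by
$W(\eta)x=\eta\,(-x_2,x_1)^\top$ in 2D and $W(\eta)x=\eta\times x$ in 3D. In
the Frobenius norm, $|W(\eta)|^2=2|\eta|^2$. The coupling forms are
\begin{equation}\label{eq:forms}
b(\tau,v):=\sum_{F\in\Fc}|F|\,\tau n_F\cdot\jump v
=\sum_Mv_M\cdot\int_{\partial M}\tau n_M,\qquad
c(\tau,\eta):=(\tau,W(\eta));
\end{equation}
these are $b_{u\sigma}$ and $c_{\gamma\sigma}$ in \cite{WZ}. The scalar
version of $b$ couples $V_h$ and $P_h$. For a fixed $\delta_\gamma>0$, the
stabilization is the quadratic form $\delta_\gamma\mu|\eta|_{\gamma,h}^2$,
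where
\[
|\eta|_{\gamma,h}^2:=\sum_{S\text{ interior macrofacet}}
\operatorname{diam}(S)\,\|\jump\eta\|_{L^2(S)}^2
\simeq\sum_{F\in\Fc\text{ interior}}h_F^d\,|\jump\eta|^2 .
\]

\subsection{The five-field and condensed matrices}

Fix bases of the discrete spaces. Let $\A$, $\B$, $\C$, $\D$, $\E$, $\F$, and
$\Jg$ be the matrices of $(\Ac\sigma,\tau)$, of $b$, of $c$, of the scalar
$b$, of $(\alpha_B\Ac(pI),\tau)$, of $((\Delta t\,K)^{-1}z,\xi)$, and of the
stabilization, in this order. Let $\Mz$ and $\mathsf M_\gamma$ be the mass
matrices of $P_h$ and $\Gamma_h$, and put $c_\lambda:=\alpha_B^2/\Kdr$. A
backward Euler step of the scheme of \cite{WZ}, in the unknowns stress,
displacement, rotation, $\Delta t\,z$, and pressure, has the matrix
\begin{equation}\label{eq:five}
\begin{bmatrix}
\A&\B^\top&\C^\top&0&\E\\
\B&0&0&0&0\\
\C&0&-\Jg&0&0\\
0&0&0&-\F&\D^\top\\
\E^\top&0&0&\D&(c_0+c_\lambda)\Mz
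\end{bmatrix}.
\end{equation}
The blocks $\A$ and $\F$ are positive definite. Eliminating the first and
fourth unknowns and writing $\Hm:=[\B^\top\ \ \C^\top]$ leaves
\[
\Ared=\begin{bmatrix}-\Km&-\Lop\\-\Lop^\top&\Tp\end{bmatrix},
\qquad
\begin{aligned}
\Km&:=\Hm^\top\A^{-1}\Hm+\diag(0,\Jg),&\Lop&:=\Hm^\top\A^{-1}\E,\\
\Tp&:=(c_0+c_\lambda)\Mz-\Ss+\D\F^{-1}\D^\top,&\Ss&:=\E^\top\A^{-1}\E .
\end{aligned}
\]
The block diagonal of $\Km$ is
\[
\Dm:=\diag(\B\A^{-1}\B^\top,\Kgg),\qquad \Kgg:=\C\A^{-1}\C^\top+\Jg .
\]
If a functional $\ell$ on $\Sigma_h$ has the coefficient vector $\mathbf l$,
then
\begin{equation}\label{eq:dual}
(\A^{-1}\mathbf l,\mathbf l)^{1/2}=\|\ell\|_*
:=\sup_{0\ne\tau\in\Sigma_h}\frac{\ell(\tau)}{\|\tau\|_\Ac}.
\end{equation}
For $p\in P_h$ with coefficients $\pp$, this gives
$(\Ss\pp,\pp)\le\|\alpha_BpI\|_\Ac^2=c_\lambda\|p\|^2$. Therefore
\begin{equation}\label{eq:Tp}
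\Ss\preceq c_\lambda\Mz,\qquad \Tp\succeq c_0\Mz+\D\F^{-1}\D^\top .
\end{equation}

\subsection{Inf--sup estimates and well-posedness}

For a family $g=(g_F)_{F\in\Fc}$ of scalars or vectors, and for $v$ in $P_h$
or $U_h$, put
\[
|g|_h^2:=\sum_{F\in\Fc}h_F^{-1}|F|\,|g_F|^2,\qquad
\|v\|_{1,h}:=|\jump v|_h .
\]

\begin{lemma}[Lifting of facet data]\label{lem:lift}
Every family $g$ of vectors satisfies
\[
|g|_h\lesssim\sup_{0\ne\tau\in\Sigma_h}
\frac{\sum_{F\in\Fc}|F|\,\tau n_F\cdot g_F}{\|\tau\|}.
\]
The same holds for scalar families, with $V_h$ in place of $\Sigma_h$.
\end{lemma}

\begin{proof}
Prescribe $\tau n_F=h_F^{-1}g_F$. The numerator is $|g|_h^2$, and
$\|\tau\|\lesssim|g|_h$ by (S1).
\end{proof}

For $g=\jump p$, $p\in P_h$, this is the Darcy inf--sup condition. We turn to
elasticity.

\begin{lemma}[Elasticity inf--sup estimate]\label{lem:infsup}
There are $\epsilon_0,c_E>0$, depending only on shape regularity, such that if
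$\epsilon_h\le\epsilon_0$, then all $(v,\eta)\in U_h\times\Gamma_h$ satisfy
\begin{equation}\label{eq:infsup}
\Bigl(\sup_{0\ne\tau\in\Sigma_h}\frac{b(\tau,v)+c(\tau,\eta)}{\|\tau\|}\Bigr)^2
+|\eta|_{\gamma,h}^2\ \ge\ c_E^2\bigl(\|v\|_{1,h}^2+\|\eta\|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $W:=W(\eta)$ and $\ell(\tau):=b(\tau,v)+(\tau,W)$, and let $N$ be the
supremum in \eqref{eq:infsup}. Define a piecewise rigid motion $r$, and its
jumps at the macrofacet centers, by
\[
r_M(x):=v_M+W_M(x-x_M),\qquad g_F:=\jump r(x_F).
\]

\emph{Step 1: $\ell$ controls $g$.} For each subcell $E\subset M$,
\begin{equation}\label{eq:geom}
|E|\,I=\sum_{F\in\Fc(E)}|F|\,(x_F-x_M)\,n_M^\top+|E|\,Q_E,
\qquad |Q_E|\lesssim\epsilon_h .
\end{equation}
Indeed, if $E$ is a parallelogram or a cuboid, its edges at $x_M$ are the
vectors $t_F:=x_F-x_M$. On $F$ we have $|F|\,n_M\cdot t_F=|E|$ and
$n_M\cdot t_{F'}=0$ for $F'\ne F$, so $Q_E=0$. For a general $E$ in 2D, moving
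$x_M$ by at most $\epsilon_hh_M$ produces a parallelogram with the same two
subfacets, and changes $|E|$ and the sum by $\mathcal O(\epsilon_hh_M^2)$.

Multiply \eqref{eq:geom} on the left by $W_M$, take the Frobenius product with
$\tau|_E$, sum over $E$, and add $b(\tau,v)$. With $Q|_E:=Q_E$, the result is
\[
\ell(\tau)=\sum_{F\in\Fc}|F|\,\tau n_F\cdot g_F+(\tau,WQ)
\qquad\forall\tau\in\Sigma_h .
\]
Lemma~\ref{lem:lift} now gives
\begin{equation}\label{eq:step1}
|g|_h\lesssim N+\epsilon_h\|W\| .
\end{equation}

\emph{Step 2: an equilibrated stress close to $W$.} At each vertex $a$, on the
boundary or not, pick any macrocell $M(a)$ containing it. Let $y$ be the
continuous piecewise $Q_1$ field with $y(a)=r_{M(a)}(a)$, and set
\[
\psi:=(\Div y)I-(\nabla y)^\top .
\]
In each macrocell, $\Div\psi=\nabla\Div y-\nabla\Div y=0$. On a facet with
normal $n$, the traction $(\psi n)_i=\sum_k(n_i\partial_k-n_k\partial_i)y_k$
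contains only tangential derivatives of $y$, so it is the same from both
sides. We may therefore define $\tau_*\in\Sigma_h$ by matching fluxes, as is
done for curls in \cite{WZ}:
\[
\tau_*n_F:=\frac1{|F|}\int_F\psi n_F,\qquad F\in\Fc .
\]
Then $\int_{\partial M}\tau_*n_M=\int_M\Div\psi=0$ for every $M$, so
$b(\tau_*,v)=0$ by \eqref{eq:forms}.

Because $\nabla r_M=W_M$ is skew, the field $e:=y-r_M\in Q_1(M)^d$ satisfies
$\psi-W_M=(\Div e)I-(\nabla e)^\top$ on $M$. On each subfacet of $M$, the
traction of $\tau_*-W_M$ is the mean of that of $\psi-W_M$. Hence, by (S1) and
(S2),
\[
\|\tau_*-W\|_{L^2(M)}^2\lesssim h_M^d\|\nabla e\|_{L^\infty(M)}^2
\lesssim h_M^{d-2}\max_{a\in M}|r_{M(a)}(a)-r_M(a)|^2 .
\]
By (S3), $|r_{M(a)}(a)-r_M(a)|$ is at most the sum of $|\jump r(a)|$ over the
interior subfacets $F$ at $a$, and on each of them
\[
|\jump r(a)|=\bigl|g_F+\jump W(a-x_F)\bigr|\le|g_F|+h_F|\jump W| .
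\]
When we sum over $M$, each $F$ occurs a bounded number of times. Thus
\begin{equation}\label{eq:step2}
\|\tau_*-W\|\lesssim|g|_h+|\eta|_{\gamma,h}.
\end{equation}

\emph{Step 3: testing with $\tau_*$.} Since $b(\tau_*,v)=0$, we have
$(\tau_*,W)=\ell(\tau_*)\le N\|\tau_*\|$, and so
\begin{equation}\label{eq:step3}
\|W\|^2=\|\tau_*-W\|^2+2(\tau_*,W)-\|\tau_*\|^2\le\|\tau_*-W\|^2+N^2 .
\end{equation}
With \eqref{eq:step1} and \eqref{eq:step2} this yields
$\|W\|\le C_1(N+|\eta|_{\gamma,h}+\epsilon_h\|W\|)$, where $C_1$ depends only
on shape regularity. For $\epsilon_h\le\epsilon_0:=1/(2C_1)$ we obtain
$\|W\|\lesssim N+|\eta|_{\gamma,h}$. Finally,
$v_M=r_M(x_F)-W_M(x_F-x_M)$ and \eqref{eq:step1} give
$\|v\|_{1,h}\lesssim|g|_h+\|W\|\lesssim N+|\eta|_{\gamma,h}$.
\end{proof}

\begin{remark}[Coarse meshes]\label{rem:coarse}
If $\epsilon_h\le C_{\rm par}h$, the lemma applies for
$h\le h_0:=\epsilon_0/C_{\rm par}$, which is the statement of
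\cite[Lemma~2.2]{WZ}. The later theorems of \cite{WZ} do not repeat the
restriction $h\le h_0$, but their proofs inherit it. In 3D, and for
parallelogram subcells, no restriction is needed.

Moreover, \eqref{eq:infsup} holds for any distortion if $c_E$ may also depend
on a bound $n$ for the number of macrocells. To see this, replace $\tau_*$ by
the constant matrix $W_{M_0}$ for one macrocell $M_0$. Then $b(\tau_*,v)=0$,
and summing jumps along chains of adjacent macrocells gives
$\|\tau_*-W\|\le C(n)|\eta|_{\gamma,h}$. Now \eqref{eq:step3} bounds $\|W\|$,
and $v$ is bounded as before, since always $\epsilon_h\le2$. Consequently
$h\le h_0$ can be dropped, here and below, for any family whose meshes with
$h>h_0$ have boundedly many cells, with constants depending on that bound.
Quasi-uniform families and sequences with $h\to0$ are of this kind.
\end{remark}

\begin{theorem}[Well-posedness]\label{thm:wp}
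The matrices $\Km$ and $\Tp$ are positive definite, and \eqref{eq:five} is
nonsingular.
\end{theorem}

\begin{proof}
If $(\Km\mm,\mm)=0$, the left side of \eqref{eq:infsup} vanishes for the pair
with coefficients $\mm$. By Remark~\ref{rem:coarse}, this forces $\mm=0$ for
any distortion. If $\D^\top\pp=0$, Lemma~\ref{lem:lift} shows that all jumps
of $p$ vanish, including those on the boundary, so $\pp=0$. Hence
$\Tp\succ0$ by \eqref{eq:Tp}. The identity
\begin{equation}\label{eq:flip}
\bigl(\Ared(\mm,\pp),(-\mm,\pp)\bigr)=(\Km\mm,\mm)+(\Tp\pp,\pp)
\end{equation}
shows that $\Ared$, and with it \eqref{eq:five}, is nonsingular.
\end{proof}

\section{Block preconditioners and their spectra}\label{sec:prec}

We first prove \eqref{eq:goal} and then apply it to the two families of
preconditioners in \cite{WZ}. Except for the eigenvalue computation in
Theorem~\ref{thm:bd}, the arguments of this section are condensed from
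\cite[Section~3]{WZ}.

\subsection{Equivalence of the mechanics blocks}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\epsilon_h\le\epsilon_0$, and set
$\kappa:=c_E^{-2}\max\{2,4/\delta_\gamma\}$ and $c_m:=1/(2+3\kappa)$. Then
\[
c_m\Dm\preceq\Km\preceq2\Dm .
\]
The constant $c_m$ depends only on shape regularity and $\delta_\gamma$, and
not on $h$, $\lambda$, $\mu$, or $\Omega$.
\end{theorem}

\begin{proof}
Let $\mm$ be the coefficient vector of $(v,\eta)$, and keep $W$, $\ell$, and
$N$ from the proof of Lemma~\ref{lem:infsup}. Put $\ell_u:=b(\cdot,v)$,
$\ell_\gamma:=c(\cdot,\eta)$, and $s:=\delta_\gamma\mu|\eta|_{\gamma,h}^2$.
Then $\ell=\ell_u+\ell_\gamma$ and, by \eqref{eq:dual},
\[
(\Km\mm,\mm)=\|\ell\|_*^2+s,\qquad
(\Dm\mm,\mm)=\|\ell_u\|_*^2+\|\ell_\gamma\|_*^2+s .
\]
The upper bound is the triangle inequality. Since $W$ is trace free,
$\ell_\gamma(\tau)=(\tau^D,W)$. The two halves of \eqref{eq:compliance}
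therefore give $\|\ell_\gamma\|_*^2\le2\mu\|W\|^2$ and
$2\mu N^2\le\|\ell\|_*^2$. By Lemma~\ref{lem:infsup},
\begin{equation}\label{eq:rot}
\|\ell_\gamma\|_*^2\le4\mu\|\eta\|^2
\le4\mu c_E^{-2}\bigl(N^2+|\eta|_{\gamma,h}^2\bigr)\le\kappa(\Km\mm,\mm).
\end{equation}
As $\|\ell_u\|_*^2\le2\|\ell\|_*^2+2\|\ell_\gamma\|_*^2$, we conclude that
$(\Dm\mm,\mm)\le(2+3\kappa)(\Km\mm,\mm)$.
\end{proof}

\begin{corollary}
If $\epsilon_h\le\epsilon_0$, then $\Kgg$ is spectrally equivalent to
$\mu\mathsf M_\gamma$, with constants depending only on shape regularity and
$\delta_\gamma$.
\end{corollary}

\begin{proof}
Take $v=0$ in \eqref{eq:rot}, and use $|\eta|_{\gamma,h}\lesssim\|\eta\|$ for
the upper bound.
\end{proof}

\subsection{Uncoupled preconditioners}

Let $\Theta_h$ be the least number with $\Ss\preceq\Theta_h\Tp$, and write the
least eigenvalue of $\Mz^{-1}\Tp$ as $c_0+\delta_h$. By \eqref{eq:Tp},
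$\delta_h\ge0$ and
\[
\Theta_h\le\frac{\alpha_B^2}{\Kdr(c_0+\delta_h)} .
\]
For a positive definite $\mathcal P$ we write
$(\xx,\xx')_{\mathcal P}:=(\mathcal P\xx,\xx')$, with norm
$\|\cdot\|_{\mathcal P}$.

\begin{theorem}\label{thm:unc}
Let $\epsilon_h\le\epsilon_0$. In the norm of $\diag(\Dm,\Tp)$, the bilinear
form of $\Ared$ has continuity constant at most
$\frac12(3+\sqrt{1+8\Theta_h})$ and inf--sup constant at least $c_m$. In the
norm of $\diag(\Dm,\Tp+\Ss)$, the same holds with $c_m/(1+\Theta_h)$ in place
of $c_m$. In particular, both preconditioners are uniformly stable when
$c_0>0$ and $\alpha_B^2/(c_0\Kdr)$ stays bounded.
\end{theorem}

\begin{proof}
The Cauchy--Schwarz inequality for $\A^{-1}$ and Theorem~\ref{thm:main} give
\[
(\Lop\pp,\mm)^2\le(\Ss\pp,\pp)(\Km\mm,\mm)
\le2\Theta_h(\Tp\pp,\pp)(\Dm\mm,\mm).
\]
So the continuity constant in the first norm is at most the largest eigenvalue
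of
$\bigl[\begin{smallmatrix}2&\sqrt{2\Theta_h}\\
\sqrt{2\Theta_h}&1\end{smallmatrix}\bigr]$, which is the stated number. The
inf--sup bound follows from \eqref{eq:flip} and Theorem~\ref{thm:main}. The
square of the second norm lies between $1$ and $1+\Theta_h$ times that of the
first.
\end{proof}

\subsection{Exact and Schur-consistent preconditioners}

For $\X\in\{\Km,\Dm\}$ define
\[
\mathsf S_\X:=\Tp+\Lop^\top\X^{-1}\Lop,\qquad
\mathcal P_{\rm bd}:=\begin{bmatrix}\X&0\\0&\mathsf S_\X\end{bmatrix},\qquad
\mathcal P_{\rm lt}:=\begin{bmatrix}-\X&0\\-\Lop^\top&\mathsf S_\X\end{bmatrix}.
\]
The choice $\X=\Km$ gives the exact preconditioners of \cite{WZ}, and
$\X=\Dm$ the Schur-consistent ones. For $\epsilon_h\le\epsilon_0$ we have
$c_-\X\preceq\Km\preceq c_+\X$, where $(c_-,c_+)=(1,1)$ in the first case and
$(c_-,c_+)=(c_m,2)$ in the second. Set
\[
\R:=\X^{-1/2}\Km\X^{-1/2},\qquad \G:=\X^{-1/2}\Lop\,\mathsf S_\X^{-1/2},\qquad
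\varphi:=\tfrac12(1+\sqrt5).
\]
Then $c_-I\preceq\R\preceq c_+I$ and $\G^\top\G\preceq I$. Conjugation by
$\mathcal P_{\rm bd}^{1/2}$ turns $\mathcal P_{\rm bd}^{-1}\Ared$ and
$\mathcal P_{\rm lt}^{-1}\Ared$ into
\[
\mathsf T_{\rm bd}=\begin{bmatrix}-\R&-\G\\-\G^\top&I-\G^\top\G\end{bmatrix},
\qquad
\mathsf T_{\rm lt}=\begin{bmatrix}\R&\G\\\G^\top(\R-I)&I\end{bmatrix},
\]
and turns the $\mathcal P_{\rm bd}$ inner product into the Euclidean one.

\begin{theorem}\label{thm:bd}
Let $\epsilon_h\le\epsilon_0$. Then
$\frac12\mathsf S_{\Dm}\preceq\mathsf S_{\Km}\preceq c_m^{-1}\mathsf S_{\Dm}$,
and
\[
\spec(\mathcal P_{\rm bd}^{-1}\Ared)\subset
\begin{cases}
[-\varphi,-1]\cup[\varphi^{-1},1],&\X=\Km,\\
[-1-\sqrt2,-c_m]\cup[\sqrt2-1,1],&\X=\Dm .
\end{cases}
\]
\end{theorem}

\begin{proof}
The first claim follows from
$\frac12\Dm^{-1}\preceq\Km^{-1}\preceq c_m^{-1}\Dm^{-1}$ and $\Tp\succeq0$.
For the second we use a standard saddle-point argument; cf.~\cite{SW}. Let
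$\theta$ be the positive root of $\theta^2=c_+\theta+1$, so that
$\theta=\varphi$ or $\theta=1+\sqrt2$. For $\xx=(\mm,\pp)$,
\[
-\theta|\xx|^2\le-c_+|\mm|^2-2|\mm||\pp|
\le(\mathsf T_{\rm bd}\xx,\xx)
=|\xx|^2-(\R\mm,\mm)-|\mm+\G\pp|^2\le|\xx|^2 ,
\]
so the spectrum lies in $[-\theta,1]$. Let $\xx$ be an eigenvector with
eigenvalue $\rho>-c_-$. The first block row gives
$\mm=-(\R+\rho I)^{-1}\G\pp$, so we may take $|\pp|=1$. The second then gives
\[
\rho=1-|\G\pp|^2+\bigl((\R+\rho I)^{-1}\G\pp,\G\pp\bigr)
\ge\min\{1,(c_++\rho)^{-1}\}>0 .
\]
Since $c_+\ge1$, it follows that $\rho(c_++\rho)\ge1$, that is,
$\rho\ge1/\theta$.
\end{proof}

For $\X=\Dm$ these intervals are contained in those of
\cite[Corollary~3.11]{WZ}, which for our constants read
$c_m/\varphi\le|\rho|\le\varphi/c_m$. The last result is the field-of-values
estimate used in the convergence theory of GMRES \cite{LW}.

\begin{theorem}\label{thm:lt}
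Let $\epsilon_h\le\epsilon_0$. For every $\xx$,
\[
(\mathcal P_{\rm lt}^{-1}\Ared\xx,\xx)_{\mathcal P_{\rm bd}}
\ge\beta_-\|\xx\|_{\mathcal P_{\rm bd}}^2,\qquad
\|\mathcal P_{\rm lt}^{-1}\Ared\xx\|_{\mathcal P_{\rm bd}}
\le\beta_+\|\xx\|_{\mathcal P_{\rm bd}},
\]
where $(\beta_-,\beta_+)=(\frac12,\varphi)$ for $\X=\Km$, and
$(\beta_-,\beta_+)=((1-1/\sqrt2)c_m,\varphi^2)$ for $\X=\Dm$.
\end{theorem}

\begin{proof}
We work with $\mathsf T_{\rm lt}$ and $\xx=(\mm,\pp)$. Since
$|(\R\mm,\G\pp)|\le\sqrt{c_+}\,(\R\mm,\mm)^{1/2}|\pp|$,
\[
(\mathsf T_{\rm lt}\xx,\xx)=(\R\mm,\mm)+(\R\mm,\G\pp)+|\pp|^2
\ge\bigl(1-\tfrac12\sqrt{c_+}\bigr)\bigl((\R\mm,\mm)+|\pp|^2\bigr)
\ge\beta_-|\xx|^2 .
\]
The spectral norms of the four blocks of $\mathsf T_{\rm lt}$ are bounded by
the entries of $\bigl[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr]$ for
$\X=\Km$, and of $\bigl[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\bigr]$
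for $\X=\Dm$. These two matrices have norms $\varphi$ and $\varphi^2<3$.
\end{proof}

The bounds of Theorems~\ref{thm:bd} and~\ref{thm:lt} involve only $c_m$. They
are thus independent of $h$, $\Delta t$, $\lambda$, $\mu$, $\alpha_B$, $K$,
and $c_0\ge0$.

\section{Conclusions}\label{sec:concl}

On shape-regular meshes that are Cartesian in 3D, or have subcells
sufficiently close to parallelograms in 2D, the elasticity inf--sup estimate
for the scheme of Wei and Zhao follows from two local test stresses. The first
measures the jumps of a piecewise rigid motion. The second is equilibrated and
approximates the rotation up to those jumps and the penalty. The equivalence
of the mechanics blocks and the preconditioner bounds follow, with a constant
$c_m$ that depends only on shape regularity and the stabilization parameter.
Like the analysis in \cite{WZ}, ours does not give uniform bounds for strongly
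distorted meshes, for traction boundary conditions, or for the two-grid
solvers used to apply the blocks in practice.

\begin{thebibliography}{99}\small

\bibitem{AKNY} I.~Ambartsumyan, E.~Khattatov, J.~M.~Nordbotten, and I.~Yotov,
\emph{A multipoint stress mixed finite element method for elasticity on
quadrilateral grids}, arXiv:1811.01928.

\bibitem{AKY} I.~Ambartsumyan, E.~Khattatov, and I.~Yotov, \emph{A coupled
multipoint stress--multipoint flux mixed finite element method for the Biot
system of poroelasticity}, Comput. Methods Appl. Mech. Engrg., 372 (2020),
113407.

\bibitem{AFW} D.~N.~Arnold, R.~S.~Falk, and R.~Winther, \emph{Mixed finite
element methods for linear elasticity with weakly imposed symmetry}, Math.
Comp., 76 (2007), pp.~1699--1723.

\bibitem{Biot} M.~A.~Biot, \emph{General theory of three-dimensional
consolidation}, J. Appl. Phys., 12 (1941), pp.~155--164.

\bibitem{BBF} D.~Boffi, F.~Brezzi, and M.~Fortin, \emph{Reduced symmetry
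elements in linear elasticity}, Commun. Pure Appl. Anal., 8 (2009),
pp.~95--121.

\bibitem{Brenner} S.~C.~Brenner, \emph{Korn's inequalities for piecewise $H^1$
vector fields}, Math. Comp., 73 (2004), pp.~1067--1087.

\bibitem{Friedrichs} K.~O.~Friedrichs, \emph{On the boundary-value problems of
the theory of elasticity and Korn's inequality}, Ann. of Math., 48 (1947),
pp.~441--471.

\bibitem{FZ} S.~Fu and L.~Zhao, \emph{A novel multipoint stress control volume
method for linear elasticity on quadrilateral grids}, Commun. Comput. Phys.,
38 (2025), pp.~285--316.

\bibitem{LS} P.~L.~Lederer and R.~Stenberg, \emph{Analysis of weakly symmetric
mixed finite elements for elasticity}, arXiv:2206.14610.

\bibitem{LW} D.~Loghin and A.~J.~Wathen, \emph{Analysis of preconditioners for
saddle-point problems}, SIAM J. Sci. Comput., 25 (2004), pp.~2029--2049.

\bibitem{MW} K.-A.~Mardal and R.~Winther, \emph{Preconditioning
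discretizations of systems of partial differential equations}, Numer. Linear
Algebra Appl., 18 (2011), pp.~1--40.

\bibitem{SW} D.~Silvester and A.~Wathen, \emph{Fast iterative solution of
stabilised Stokes systems. Part II: Using general block preconditioners}, SIAM
J. Numer. Anal., 31 (1994), pp.~1352--1367.

\bibitem{WZ} L.~Wei and L.~Zhao, \emph{Parameter-robust preconditioners for a
stabilized control-volume discretization of Biot's equations},
arXiv:2611.01922, 2026.

\end{thebibliography}
\end{document}
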